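# The Sweep Design and the Minimax Rate of Covariate Balance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how closely a randomized experiment can approach the efficiency bound by balancing covariates. With $n$ units, $d$ covariates and outcomes of Sobolev smoothness $s$, the best known design has excess variance $n^{-\min(2s/d,1)}$ up to logarithms, while the known lower bound is $n^{-2s/d}$. We show that the lower bound is attained for every $s>0$, with no logarithmic loss, whenever the covariate density is bounded above and below. A single design does this for all $s$, has no tuning parameters, and runs in nearly linear time. For $s>d/2$ we also find the minimax rate under every doubling covariate distribution, and show that the same design attains it.

## 1 Introduction

Covariate balance is a long-standing goal in the design of experiments. Matched pairs (Greevy et al., 2004; Bai et al., 2022) compare each unit with one neighbor, and so exploit one derivative of the outcome model. Other designs balance a fixed list of features (Deville and Tillé, 2004; Krieger et al., 2019; Turner et al., 2020), or the unit ball of a kernel space (Kallus, 2018). The Gram–Schmidt walk (Bansal et al., 2018; Harshaw et al., 2024) combines balance with robustness to arbitrary outcomes.

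The work closest to ours is by Cytrynbaum (2026), who measures a design by its excess variance over the efficiency bound. For outcome models of smoothness $s$, he proves that no design improves on the order $n^{-2s/d}$. He also shows that a nonparametric Gram–Schmidt walk attains $n^{-\min(2s/d,1)}$ up to logarithms, without knowing $s$. For $s>d/2$ these bounds differ by a power of $n$. This paper closes the gap, using a construction that we call the *sweep design*. Our results are these.

- For covariate densities bounded above and below on the unit cube, the minimax excess variance has exact order $n^{-2s/d}$ for every $s>0$. The sweep design attains it for all $s$ at once.
- For any doubling covariate distribution and $s>d/2$, the exact order is $n^{-1}\rho_n^{2s-d}$, where $\rho_n$ is the side of the largest dyadic cube of probability at most $1/n$. The sweep design attains this too, without knowing the distribution.
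- Both results follow from a bound for each individual outcome function, in terms of its local polynomial approximation error.
- For any covariates at all, the design has equal group sizes and treatment probabilities $1/2$. Its randomization variance is at most 25 times that of independent coin flips.

We now set up the problem. Throughout, $d$ is fixed and $n$ is even. The triples $(X_i,Y_i(1),Y_i(-1))$, $i=1,\ldots,n$, are i.i.d. The potential outcomes are square integrable, and $X_i$ has distribution $P$ on $\Omega=[0,1]^d$. A *design* draws $Z\in\{-1,1\}^n$ using only $X=(X_1,\ldots,X_n)$ and independent randomness, and satisfies $\mathbb E[Z\mid X]=0$. The average treatment effect is estimated by $\hat\tau=\frac2n\sum_i Z_iY_i(Z_i)$.

For a vector $v$ indexed by the units and a function $f$, write $\langle v,f\rangle=\sum_a v(a)f(X_a)$. Let $\bar Y_i=(Y_i(1)+Y_i(-1))/2$ and $f(x)=\mathbb E[\bar Y_1\mid X_1=x]$. Since $\hat\tau=\frac1n\sum_i(Y_i(1)-Y_i(-1))+\frac2n\sum_iZ_i\bar Y_i$, we have
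$$
n\operatorname{Var}(\hat\tau)=\operatorname{Var}\big(Y_1(1)-Y_1(-1)\big)+4\,\mathbb E\operatorname{Var}(\bar Y_1\mid X_1)+4\,\mathcal E_n(f),
\qquad \mathcal E_n(f)=\frac1n\mathbb E\langle Z,f\rangle^2 .
$$
The first two terms form the efficiency bound of Hahn (1998). Only the *excess variance* $\mathcal E_n(f)$ depends on the design. With $H^s=W^{s,2}(\Omega)$ the usual Sobolev space, its minimax value is
$$
V_n(s,P)=\inf_{\text{designs}}\ \sup_{\|f\|_{H^s}\le1}\mathcal E_n(f).
$$
Designs in this infimum may depend on $s$ and $P$. When $s>d/2$ we take $f$ to be continuous.

Dyadic cubes are half-open, except along the upper faces of $\Omega$, so that each generation partitions $\Omega$. We write $\ell(Q)$ for the side of $Q$. Two cubes of one generation are *neighbors* if their closures meet. We call $P$ *$\Lambda$-doubling* if
$$
P(Q)\le\Lambda P(Q')\quad\text{whenever $Q'$ is a child or a neighbor of the dyadic cube $Q$.}
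$$
This covers densities bounded above and below, products of Beta distributions, and some singular distributions. Lastly, $\mathcal P_j$ denotes the polynomials of degree at most $j$, and $v$ *annihilates* $\mathcal P_j$ if $\langle v,p\rangle=0$ for all $p\in\mathcal P_j$.

Section 2 builds the design and states its basic properties. Section 3 explains why two more familiar approaches fall short. Section 4 gives the main theorems, and Section 5 concludes. Proofs are collected in the appendix.

## 2 Construction and basic properties

We will produce the assignment in the form
$$
Z=\sum_i u_i\psi_i+\nu. \tag{1}
$$
Each $\psi_i$ is a discrete derivative of high order, concentrated near unit $i$. The $u_i$ are bounded and form martingale differences in blocks of four. The remainder $\nu$ lives on a small, randomly placed set of units, and nearly annihilates polynomials.

### 2.1 Ordering the units

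The Hilbert curve orders the dyadic cubes of each generation so that consecutive cubes are neighbors, and each generation's order refines the previous one (see, e.g., He and Owen, 2016). If $Q$ is the $j$th cube of its generation, put $I_Q=[(j-1)\ell(Q)^d,\,j\ell(Q)^d]$. Let $t(x)$ be the point common to all $I_Q$ with $x\in Q$. We sort the units by $t(X_i)$, breaking ties arbitrarily.

Set $m_l=4^{2^l}$ for $l\ge0$, so that $m_0=4$ and $m_l=m_{l-1}^2$. Let $k\ge1$ be the least integer with $m_{k-1}\ge\log^2n$. For large $n$,
$$
m_k\le\log^8n,\qquad k=O(\log\log\log n).
$$
Section 2.4 specifies an integer $g=n^{o(1)}$ with $g\equiv n \pmod 4$. Draw $n_1$ uniformly from the multiples of 4 in $[n/4,n/2]$, and divide the sorted units into three parts:

- the *left list*, consisting of the first $n_1$ units;
- the *middle*, consisting of the next $g$ units;
- the *right list*, consisting of the rest, in reverse order.

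Both lists thus run toward the middle. The last $m_k$ units of each list form its *buffer*. The other units of the list are *ordinary*, and are grouped into consecutive blocks of four. The middle and the two buffers form the *zone*, a run of $G=g+2m_k$ units.

### 2.2 Discrete derivatives of growing order

For an ordinary unit $i$, let $W_{i,l}$ be the $m_l$ units that follow the block of $i$ in its list. With $e_i$ the $i$th coordinate vector, start from
$$
\psi_{i,0}=e_i-\tfrac14\mathbf 1_{W_{i,0}}.
$$
For $l=1,\ldots,k$, look for the vector $c$ of least Euclidean norm that is supported on $W_{i,l}$ and satisfies
$$
\langle c,p\rangle=\langle\psi_{i,l-1},p\rangle\quad\text{for all }p\in\mathcal P_l. \tag{2}
$$
If it exists and $\|c\|_\infty\le2^{-l-2}/m_l$, *accept* it and put $c_{i,l}=c$. Otherwise put $c_{i,l}=0$. In both cases let $\psi_{i,l}=\psi_{i,l-1}-c_{i,l}$. We call $\psi_i=\psi_{i,k}$ the *stencil* of unit $i$.

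**Lemma 1.** *For any covariates, each $\psi_{i,l}$ annihilates constants, and*
$$
\max_i\sum_a|\psi_{i,l}(a)|\le\tfrac94,\qquad \max_a\sum_i|\psi_{i,l}(a)|\le\tfrac94 .
$$

To describe when corrections are accepted, suppose that $P$ is doubling. Let $\mu$ be the law of $t(X_1)$. It has no atoms (Lemma 8), so the quantiles $U_a=\mu([0,t(X_a)])$ are i.i.d. uniform. They are used only in the analysis.

For $1\le l\le k$, divide $[0,1]$ into $\lfloor n/m_{l-1}\rfloor$ equal intervals, the *bins of level $l$*. A bin is *regular* if it holds between $m_{l-1}/2$ and $4m_{l-1}$ of the quantiles. Unit $i$ is *$l$-regular* if every bin of level $l$ within distance $32m_l/n$ of $U_i$ is regular.

**Lemma 2.** *Let $P$ be $\Lambda$-doubling. There are $l_0\ge1$ and $\beta>0$, depending only on $d$ and $\Lambda$, for which the following holds almost surely. Suppose that $l_0\le l\le k$, that the ordinary unit $i$ is $l$-regular, and that $\psi_{i,l-1}$ annihilates $\mathcal P_j$, where $0\le j<l$. Then the $l$th correction is accepted, so that $\psi_{i,l}$ annihilates $\mathcal P_l$. Moreover,*
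$$
\|c_{i,l}\|_\infty\le m_l^{-1-\beta(j+1)},\qquad \max_{a\in W_{i,l}}|U_a-U_i|\le32m_l/n .
$$

The lemma always applies with $j=0$, so a regular level repairs any earlier rejection. At the next regular level it applies with $j=l-1$, and the corrections then decay faster than any power of the window length. This is why raising the order does not harm functions of low smoothness.

### 2.3 Sampling the signs

We use systematic sampling (Madow, 1949). Given means $b_a\in[-1,1]$, lay intervals of lengths $(1+b_a)/2$ end to end. Set $Z_a=1$ if the $a$th interval contains a point of a uniformly shifted copy of $\mathbb Z$, and $Z_a=-1$ otherwise. Then $\mathbb EZ_a=b_a$ and $|\sum_a(Z_a-b_a)|<2$. Systematic sampling along a recursive spatial order also underlies the survey design of Stevens and Olsen (2004). Here the means respond to earlier draws.

> **Algorithm 1 (sweep of one list).** Visit the blocks in order, treating the whole buffer as one last block. In each block:
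>
> 1. For each unit $a$, compute $b_a=\sum_iu_i\psi_i(a)$, summing over the units $i$ in earlier blocks.
> 2. Draw the signs $Z_a$ by systematic sampling with means $b_a$.
> 3. Record $u_a=Z_a-b_a$.

We run this on the left list and then on the right list.

**Lemma 3.** *For any covariates, all the means $b_a$ lie in $[-1,1]$. The signs in each list sum to zero, as do the $u_a$ in each buffer. For every $y\in\mathbb R^n$, with sums over the ordinary units,*
$$
\mathbb E\Big[\Big(\sum_iu_i\,\psi_i^Ty\Big)^2\,\Big|\,X,n_1\Big]\le4\sum_i(\psi_i^Ty)^2 .
$$

Now (1) holds, with $\nu(a)=u_a$ on the buffers, $\nu(a)=Z_a$ on the middle, and $\nu(a)=0$ elsewhere.

### 2.4 Cancelling the remainder

The buffers have no later units to absorb their errors, so we use the middle to cancel these errors to high precision. We start from a simple version of the differencing method of Karmarkar and Karp (1982); see Turner et al. (2020) for a multivariate treatment.

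**Lemma 4.** *Let $h,q\ge1$ and $B=4^h2^{(h+1)q}$. Given $v_1,\ldots,v_B\in[0,1]^q$, one can find, in $O(qB)$ operations, a vector $\sigma\in\{-1,0,1\}^B$ with exactly $2^h$ nonzero entries, such that $\sum_a\sigma_a=0$ and $\|\sum_a\sigma_av_a\|_\infty\le2^{-h^2}$.*

Let $q=\dim\mathcal P_k-1$, and let $J$ be the least power of two with $J\ge4dk^2$. Put
$$
h=\lceil(\log n)^{2/3}\rceil,\qquad H=4^h,\qquad T=8H^5,
$$
and take $B$ from Lemma 4. Let $g$ be the least integer with $g\ge Hh^2TB$ and $g\equiv n\pmod 4$. Then $G=\exp(O(hq))=n^{o(1)}$. Fix $n_0=n_0(d)$ so that $256G^2\le n$ and $J\le2^{h^2}$ for all $n\ge n_0$. For $n<n_0$ the sweep design is defined to be complete randomization.

Let $I_0$ be the interval between the $t$-values of the two units adjacent to the middle. Let $R$ be the first of the largest dyadic cubes with $I_R\subseteq I_0$. Use coordinates in which $R$ is the unit cube, and let $\Phi(x)\in\mathbb R^q$ list the monomials of degrees $1,\ldots,k$ in these coordinates. We write $|\cdot|$ for the Euclidean norm on $\mathbb R^q$.

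> **Algorithm 2 (signs in the middle).**
>
> 1. Shuffle the middle units. Divide $R$ into $J^d$ equal subcubes. From the units in each subcube, taken in shuffled order, form $h^2T$ batches of size $B$. If $I_0$ is a point or a subcube has too few units, give the middle alternating signs and stop.
> 2. For each *phase* $j=\log_2J,\ldots,h^2$, build $T$ *groups*, each using one fresh batch from every subcube. Round each covariate in these batches to the lower corner of its dyadic cell of side $2^{-j}$. Apply Lemma 4 to the values of $\Phi$ at the rounded points of each batch. Let $\sigma$ be the sum of the resulting $J^d$ vectors. The group is the support of $\sigma$, and its *moment vector* is $V=\langle\sigma,\Phi\rangle$, computed at the true covariates.
> 3. Pair up the middle units that are in no group. Give opposite signs within each pair, so that $|\sum Z_a\Phi(X_a)|\le2q\max|\Phi(X_a)|$ over these units. Let $z$ be this sum plus $\sum u_a\Phi(X_a)$ over both buffers.
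> 4. Visit the groups in order of increasing phase. For each, choose $\xi\in\{-1,1\}$ with $\xi\,z\cdot V\le0$. Set $Z=\xi\sigma$ on the group, and replace $z$ by $z+\xi V$.

Step 3 is the rounding argument of Beck and Fiala (1981), recalled in Appendix A.6. At the end, $z=\langle\nu,\Phi\rangle$.

The rounding in step 2 serves two purposes. It makes $V$ roughly of size $2^{-j}$. It also leaves the positions of the units within their cells unexamined, so that $V$ remains random in every direction. The greedy choice in step 4 can therefore halve the bound on $z$ in each phase.

Call a sequence *negligible* if it is $O(n^{-\gamma})$ for every $\gamma>0$.

**Lemma 5.** *Uniformly over $\Lambda$-doubling $P$, outside an event of negligible probability,*
$$
|\langle\nu,\Phi\rangle|\le H^42^{-h^2}.
$$
*The right side is itself negligible.*

### 2.5 Guarantees for arbitrary covariates

To complete the design, we multiply $Z$ by an independent fair sign. This does not affect $\langle Z,f\rangle^2$, so we ignore it when using (1).

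**Lemma 6.** *For any covariates, the sweep design satisfies*
$$
\sum_aZ_a=0,\qquad \mathbb E[Z\mid X]=0,\qquad \operatorname{Cov}(Z\mid X)\preceq25I .
$$
*After sorting, it takes $O(n\log^9n)$ arithmetic operations.*

Harshaw et al. (2024) use the largest eigenvalue of this covariance to measure robustness. It equals 1 for independent coin flips.

## 3 Why not use a standard construction?

One might hope to reach the lower bound through a sharper analysis of a general balancing algorithm. But the guarantees for the Gram–Schmidt walk, and for kernel halving (Dwivedi and Mackey, 2024; Carrell et al., 2025), hold for all inputs. No guarantee of that kind can pass $1/n$, and neither can any sequential design.

**Lemma 7.** *(a) If the support of $P$ is disconnected, there are a smooth $f$ and $c>0$ such that $\mathcal E_n(f)\ge c/n$ for every design. (b) If $Z_1,\ldots,Z_{n-1}$ are chosen without seeing $X_n$, then $\mathcal E_n(f)\ge\operatorname{Var}(|f(X_1)|)/n$ for every $f$.*

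One might also try divided differences as the stencils when $d=1$. Wang et al. (2014) show that, over arbitrary inputs, suitably scaled divided differences form the inverse of the falling factorial basis matrix. Their higher order Kolmogorov–Smirnov statistic is computed from the coefficients of a two-sample contrast in the rows of that inverse, an expansion of the same kind as (1).

For generating signs, however, these stencils are too large. Even on a uniform grid, a difference of order $k+1$ with leading weight 1 has other weights of total size $2^{k+1}-1$, and the bound on the means in Lemma 3 fails. The same instability arises in sigma-delta quantization (Daubechies and DeVore, 2003), where Güntürk (2003) overcomes it by spreading the feedback over a long window. We borrow that idea. The nested windows and the acceptance test make it work on scattered points and for all orders together.

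## 4 Balancing smooth functions

### 4.1 A bound for each function

Let $Q^*$ be the union of a dyadic cube $Q$ and its neighbors. For $\delta>0$, let $\Pi(\delta)$ be the partition of $\Omega$ into the maximal dyadic cubes with $P(Q)\le\delta$. Define
$$
\omega_r(f,\delta)^2=\sum_{Q\in\Pi(\delta)}\ \min_{p\in\mathcal P_r}\int_{Q^*}(f-p)^2\,dP .
$$
This is the squared error of approximating $f$ by polynomials of degree $r$ on regions of probability about $\delta$.

**Theorem 1.** *Let $P$ be $\Lambda$-doubling. Fix an integer $r\ge0$ and numbers $\gamma>0$ and $\kappa>2$. For every $f\in L^\kappa(P)$, the sweep design satisfies*
$$
\mathcal E_n(f)\le C\sup_{M\ge1}M^{-\gamma}\,\omega_r(f,M/n)^2+Cn^{-\gamma}\|f\|_{L^\kappa(P)}^2,
$$
*where $C$ depends only on $d,\Lambda,r,\gamma,\kappa$.*

*Remark 1.* The design depends on none of $\Lambda,r,\gamma,\kappa$. In effect, it removes a local polynomial fit of any fixed degree, on neighborhoods that hold a bounded number of units.

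### 4.2 Densities bounded above and below

We can now state the main result.

**Theorem 2.** *Suppose that $P$ has a density with values in $[c_0,c_1]$, where $c_0>0$. For every $s>0$ there are $c,C>0$, depending only on $s,d,c_0,c_1$, such that for all even $n$,*
$$
c\,n^{-2s/d}\le V_n(s,P)\le\sup_{\|f\|_{H^s}\le1}\mathcal E_n(f)\le C\,n^{-2s/d},
$$
*where $\mathcal E_n$ is the excess variance of the sweep design.*

*Remark 2.* A lower bound of this order is due to Cytrynbaum (2026), and we include a short proof. The upper bound improves his by a power of $n$ when $s>d/2$, and has no logarithmic factor when $s\le d/2$. In particular, adapting to unknown smoothness costs only a constant. No smoothness of the density is required.

### 4.3 Doubling distributions

When the density can vanish, the rate depends on the sparsest part of the covariate space. Let
$$
\rho_n=\max\{\ell(Q):Q\text{ dyadic},\ P(Q)\le1/n\}.
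$$

**Theorem 3.** *Let $P$ be $\Lambda$-doubling and let $s>d/2$. There are $c,C>0$, depending only on $s,d,\Lambda$, such that for all even $n$,*
$$
c\,\frac{\rho_n^{2s-d}}n\le V_n(s,P)\le\sup_{\|f\|_{H^s}\le1}\mathcal E_n(f)\le C\,\frac{\rho_n^{2s-d}}n,
$$
*where $\mathcal E_n$ is the excess variance of the sweep design.*

*Remark 3.* For independent $\mathrm{Beta}(a,1)$ coordinates with $a\ge1$, we have $\rho_n\asymp n^{-1/(ad)}$, and the rate is $n^{-1-(2s-d)/(ad)}$. Thus every exponent strictly between $1$ and $2s/d$ is the minimax exponent for some covariate distribution.

*Remark 4.* The lower bound uses a bump function whose support, with constant probability, contains a single unit. No choice of signs can balance that unit. The theorem says that, up to constants, nothing harder occurs.

## 5 Discussion

We have determined the minimax rate of covariate balance at every Sobolev smoothness in fixed dimension, and given one design that attains it. These are results about rates. The threshold $n_0(d)$ and our constants are very large, and we do not propose the present parameters for practical sample sizes. A practical version remains to be developed, as do extensions to unequal treatment probabilities and to the high-dimensional additive models of Cytrynbaum (2026). The restriction to even $n$ is needed for the estimator $\hat\tau$, since $\mathcal E_n(1)\ge1/n$ when $n$ is odd.

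## Appendix A. Proofs and technical details

Below, $c$ and $C$ are positive constants that may change from line to line. They depend only on $d$ and $\Lambda$, and on the other fixed parameters in the statement being proved. The same is true of the threshold in "for large $n$". For any fixed $C$, we have $C^k=(\log\log n)^{O(1)}$, while $2^h$ exceeds every power of $\log n$ for large $n$.

### A.1 Preliminaries (curve, polynomials and counts)

**Lemma 8.** *Let $I\subseteq[0,1]$ be a closed interval of length $|I|>0$.*

*(a) If $t(x),t(y)\in I$, then $\|x-y\|_\infty\le4|I|^{1/d}$. Also, $I\supseteq I_R$ for some dyadic cube $R$ with $\ell(R)\ge|I|^{1/d}/4$.*

*If $P$ is $\Lambda$-doubling, then in addition:*

*(b) The measure $\mu$ has no atoms, and $\mu(I_Q)=P(Q)$ for every dyadic $Q$.*

*(c) With $\alpha=(\log_2\Lambda)/d$, every subinterval $I'\subseteq I$ has $\mu(I')\ge c\,(|I'|/|I|)^\alpha\mu(I)$.*

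*(d) If $\mu(I)\le\delta/\Lambda^2$, then $\{x:t(x)\in I\}\subseteq Q^*$ for some $Q\in\Pi(\delta)$.*

*Proof.* (a) The first claim is trivial if $|I|=1$. Otherwise take the last generation whose side $\ell$ has $\ell^d>|I|$, so that $\ell\le2|I|^{1/d}$. The cubes of this generation containing $x$ and $y$ are equal or consecutive. Hence $\|x-y\|_\infty\le2\ell$. For the second claim, use the first generation with $\ell^d\le|I|/2$.

(b) A child of $Q$ has a sibling, so its probability lies between $P(Q)/\Lambda$ and $(1-1/\Lambda)P(Q)$. Cube probabilities therefore tend to zero uniformly with the generation. A level set of $t$ meets at most two cubes of each generation, and so is null. If $x\in Q$ then $t(x)\in I_Q$, and if $t(x)$ is interior to $I_Q$ then $x\in Q$. Thus $\mu(I_Q)=P(Q)$.

(c) As in (a), $I$ is covered by the intervals of at most two consecutive cubes of side at most $2|I|^{1/d}$. Each of these cubes has probability at least $\mu(I)/(1+\Lambda)$. By (a), $I'$ contains the interval of a descendant of one of them, at depth at most $3+d^{-1}\log_2(|I|/|I'|)$. Each generation loses at most a factor $\Lambda$.

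(d) We may assume $\delta<1$. Then each $Q\in\Pi(\delta)$ has $P(Q)>\delta/\Lambda$, and its neighbors have probability greater than $\delta/\Lambda^2$. Choose $Q\in\Pi(\delta)$ containing a point $x$ with $t(x)\in I$. If $t(y)\in I$ and $y\notin Q^*$, then $I$ contains the whole interval of a cube consecutive to $Q$. This contradicts the bound on $\mu(I)$. ∎

Write $\|p\|_R=\sup_R|p|$, and let $DR$ be the cube $R$ dilated by $D$ about its center.

**Lemma 9.** *Let $p\in\mathcal P_l$ with $l\ge1$, and let $R$ be a cube.*

*(a) If $R$ is divided into $N^d$ equal subcubes with $N\ge4dl^2$, then $|p|\ge\|p\|_R/2$ throughout one of them.*

*(b) For $D\ge1$, we have $\|p\|_{DR}\le(2D)^l\|p\|_R$.*

*(c) The absolute values of the monomial coefficients of $p$ sum to at most $C^l\|p\|_{[0,1]^d}$, where $C=C(d)$.*

*Proof.* Markov's inequality bounds each partial derivative on $R$ by $2l^2\|p\|_R/\ell(R)$, which gives (a). Part (b) is Chebyshev's growth bound, applied on lines through the center of $R$. For (c), Bernstein's bound on the complex growth of a polynomial, applied in each variable, gives $|p|\le C^l\|p\|_{[0,1]^d}$ on the unit polydisc. Now use Cauchy's estimates. ∎

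We also need a counting fact. Fix a level $l$ and put $w=m_{l-1}$, so that the bins have length between $w/n$ and $2w/n$. An interval of length $y/n$ meets at most $y/w+2$ bins and contains at least $y/(2w)-2$ of them. If all the bins it meets are regular, the number $N$ of quantiles in it therefore satisfies
$$
N\le4y+8w,\qquad\text{and}\qquad N\ge y/8\ \text{ when }y\ge8w. \tag{3}
$$
By Chernoff's bound, a given bin is irregular with probability at most $Ce^{-cw}$. This also holds conditionally on any one covariate $X_a$. As $m_{k-1}\ge\log^2n$, the event
$$
\mathcal R=\{\text{all bins of level $k$ are regular}\}
$$
fails with negligible probability.

The *span* of a set of units is the smallest interval containing their $t$-values. Its $\mu$-measure is the range of their quantiles.

### A.2 Proof of Lemma 1 (size of the stencils)

The vector $\psi_{i,0}$ annihilates constants, and by (2) so does every accepted correction. A window $W_{i,l}$ has $m_l$ units. A given unit lies in $W_{i,l}$ for at most $m_l/4$ blocks, and hence for at most $m_l$ values of $i$. Both sums in the lemma are thus at most $1+1+\sum_{l\ge1}2^{-l-2}=9/4$. ∎

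### A.3 Proof of Lemma 2 (acceptance of corrections)

Almost surely the $t$-values are distinct, and none is an endpoint of any $I_Q$. Put $m=m_l$ and $w=m_{l-1}=\sqrt m$. We increase $l_0$ as needed.

*Geometry.* Let $I$, $I'$ and $I''$ be the spans of $\{i\}\cup W_{i,l}$, of $\{i\}\cup W_{i,l-1}$ and of $W_{i,l}$. Then $I=I'\cup I''$. We claim that
$$
\mu(I)\le32m/n,\qquad \mu(I')\le32w/n,\qquad \mu(I'')\ge m/(8n).
$$
If the first bound failed, then (3), applied to a quantile interval of length $32m/n$ with endpoint $U_i$, would put at least $4m$ units in $I$. But $I$ holds at most $m+4$. The second bound is proved in the same way. The third follows from $m\le4n\mu(I'')+8w$. The first bound is also the last assertion of the lemma.

By Lemma 8(c), $|I'|/|I|\le Cm^{-1/(2\alpha)}\le1/2$, and so $|I''|\ge|I|/2$. Choose a dyadic cube $R$ with $I_R\subseteq I''$ and $\ell(R)\ge|I''|^{1/d}/4$. Put $\beta=1/(4\alpha d)$. Lemma 8(a) now gives two facts, with distances in the sup norm:

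- All units in $I$ lie within $32\ell(R)$ of $R$.
- The support of $\psi_{i,l-1}$ lies within $\eta\ell(R)$ of $X_i$, where $\eta=Cm^{-2\beta}\le1$.

*The window controls polynomials.* Divide $R$ into $N^d$ equal subcubes, where $N$ is the least power of two with $N\ge4dl^2$. By Lemma 8(c), each has probability at least $cN^{-d\alpha}m/n\ge C^{-l}m/n$. This exceeds $8w/n$ for $l\ge l_0$. By (3), each subcube contains at least $C^{-l}m$ units, all of which belong to $W_{i,l}$. Lemma 9(a) gives
$$
\sum_{a\in W_{i,l}}p(X_a)^2\ge C^{-l}m\|p\|_R^2\quad\text{for all }p\in\mathcal P_l. \tag{4}
$$
Evaluation on $W_{i,l}$ is therefore injective on $\mathcal P_l$. So (2) is solvable, and its least norm solution is $c(a)=p_*(X_a)$ on $W_{i,l}$, for some $p_*\in\mathcal P_l$.

*The correction is small.* Expand $p\in\mathcal P_l$ in powers of $(x-X_i)/\ell(R)$. By Lemma 9(b,c), the absolute coefficients sum to at most $C^l\|p\|_R$. Terms of degree at most $j$ are annihilated by $\psi_{i,l-1}$. Every other monomial is at most $\eta^{j+1}$ in absolute value on its support. With Lemma 1, this gives
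$$
|\langle\psi_{i,l-1},p\rangle|\le C^l\eta^{j+1}\|p\|_R .
$$
Take $p=p_*$ in (2) and apply (4):
$$
C^{-l}m\|p_*\|_R^2\le\langle c,p_*\rangle=\langle\psi_{i,l-1},p_*\rangle\le C^l\eta^{j+1}\|p_*\|_R .
$$
By Lemma 9(b) and $j+1\le l$, it follows that $\|c\|_\infty\le C^lm^{-1-2\beta(j+1)}$. Since $m=4^{2^l}$, we have $C^l\le m^\beta$ and $m^{-\beta}\le2^{-l-2}$ for $l\ge l_0$. This proves the stated bound and shows that $c$ is accepted. ∎

### A.4 Proof of Lemma 3 (stability of the sweep)

Suppose that all earlier means lie in $[-1,1]$. Then $|u_i|\le2$ for earlier units, and the sum of the $u_i$ over any earlier block is less than 2 in absolute value. A unit $a$ belongs to $W_{i,0}$ for at most one block, and to $W_{i,l}$ for at most $m_l$ units $i$. Hence
$$
|b_a|\le\frac14\cdot2+\sum_{l\ge1}m_l\cdot2\cdot\frac{2^{-l-2}}{m_l}=1,
$$
which completes the induction.

On a list, $Z$ equals $\sum_iu_i\psi_i$ plus $\sum_au_ae_a$ over the buffer. Stencils annihilate constants, so the sum of the signs equals the sum of the $u_a$ over the buffer. The former is an even integer, and the latter has absolute value less than 2. Both are therefore zero.

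Given $X$ and $n_1$, the stencils are fixed, and the block sums of $u_i\psi_i^Ty$ are martingale differences. They are thus orthogonal. Within a block of four, apply the Cauchy–Schwarz inequality, noting that each $u_i$ has conditional variance $1-b_i^2\le1$. ∎

### A.5 Proof of Lemma 4 (differencing)

Put $D=2^{h+1}$. Suppose that we have $N\ge2D^q$ vectors in a cube of side $\lambda$. Divide it into $D^q$ equal subcubes, and pair up the vectors within each one. At most $D^q$ vectors are left over, so there are at least $N/4$ pairs. Their differences lie in the cube of side $2\lambda/D=2^{-h}\lambda$ centered at the origin.

Starting from $B=4^hD^q$ vectors, we can repeat this $h$ times. Any final vector has sup norm at most $2^{-h^2}$. It is a signed sum of $2^h$ distinct inputs, with equally many signs of each kind. The number of vectors at least halves in each round, which gives the operation count. ∎

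### A.6 Proof of Lemma 5 (the remainder)

We first justify step 3 of Algorithm 2. Groups have even size, so an even number of units is left. Let $v_1,v_2,\ldots$ be the differences of $\Phi$ within the pairs. Start with coefficients $\zeta_j=0$. While some $q+1$ of them lie in $(-1,1)$, move these along a linear dependence of their vectors until one reaches $\pm1$. This preserves $\sum_j\zeta_jv_j=0$. Rounding the at most $q$ remaining coefficients to a nearest sign leaves an error of at most $q\max_j|v_j|$.

*The starting value.* Take $n$ large, and let $I_1$ be the span of the zone. It is the union of $I_0$ and the spans of the two buffers. On $\mathcal R$, (3) shows that each buffer span has measure at most $32m_k/n$, while $\mu(I_0)\ge g/(8n)$. Since $m_k/g\to0$, Lemma 8(c) gives
$$
|I_1|\le2|I_0|. \tag{5}
$$
So (5) fails with negligible probability. Note that it is determined by the covariates outside the middle.

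Condition on those covariates, on $n_1$ and on both sweeps, and assume (5). By Lemma 8(a), every unit in the zone has coordinates at most 32 in absolute value, in the coordinates of $R$. The starting value of $z$ thus satisfies
$$
|z|\le(4m_k+2q)\sqrt q\,32^k\le H/J. \tag{6}
$$

*Conditional independence.* Under this conditioning, the shuffled middle covariates are i.i.d. from $P$ conditioned on $t(X)\in I_0$. By Lemma 8(a,c), each subcube of $R$ has conditional probability at least $cJ^{-d\alpha}\ge2/H$. Its expected count is then at least $2h^2TB$. By Chernoff's bound, step 1 fails with negligible probability.

Assume that step 1 succeeds. Condition further on the following, in order:

1. the subcube, if any, containing each middle unit, which fixes the batches;
2. the cell of side $2^{-j}$ containing each unit in a batch of phase $j$, which fixes the groups and their vectors $\sigma$;
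3. the covariates of all units in no group, which fixes the starting value of $z$.

The covariates of the units in groups remain independent. Each has law $P$ conditioned on its cell. In particular, the moment vectors of different groups are independent.

*Moment vectors.* We claim that a group of phase $j$, with $\epsilon=2^{-j}$, satisfies
$$
|V|\le H\epsilon,\qquad \mathbb E|\theta\cdot V|\ge\epsilon/H\quad\text{for every unit vector }\theta. \tag{7}
$$
Each monomial is $k$-Lipschitz on the unit cube in the sup norm. So Lemma 4 gives $|V|\le J^d\sqrt q\,(2^{-h^2}+2^hk\epsilon)\le H\epsilon$.

For the second bound, let $p=\theta\cdot\Phi$. By Lemma 9(c), $\|p\|_R\ge C^{-k}$. Since $p(0)=0$, some partial derivative of $p$ has sup norm at least $\|p\|_R/d$ on $R$. By Lemma 9(a), this derivative has constant sign and absolute value at least $a_0=C^{-k}$ throughout one of the $J^d$ subcubes.

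The group has a unit $a$ in that subcube. Let $S$ be its cell, which has side $\epsilon$. Let $\eta$ be the largest power of $1/2$ with $\eta\le\min\{1/2,\,a_0/(4k\sqrt q)\}$, so that $\eta\ge C^{-k}$. Choose two dyadic cubes $S',S''\subset S$ of side $\eta\epsilon$ that differ by a shift of $\epsilon/2$ in the direction of the derivative. As $p$ is $k\sqrt q$-Lipschitz,
$$
|p(x')-p(x'')|\ge a_0\epsilon/2-k\sqrt q\,\eta\epsilon\ge a_0\epsilon/4\quad\text{for all }x'\in S',\ x''\in S''.
$$
For any constant $b$, we therefore have $|b+p|\ge a_0\epsilon/8$ throughout $S'$ or throughout $S''$. Each of these cubes has conditional probability at least $\Lambda^{-\log_2(1/\eta)}\ge C^{-k}$. Given the other covariates of the group, $|\theta\cdot V|$ has the form $|b+p(X_a)|$. Hence $\mathbb E|\theta\cdot V|\ge C^{-k}\epsilon\ge\epsilon/H$, which proves (7).

*One phase.* We use an exponential drift argument, as in Hajek (1982). Let $y=|z|/\epsilon$, and let $y'$ be its value after the next group. Then $|y'-y|\le H$, and the new value of $|z|^2$ is $|z|^2-2|z\cdot V|+|V|^2$. If $y\ge H^3$, concavity of the square root and (7) give
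$$
\mathbb E[y'-y\mid\text{past}]\le-\frac1H+\frac{H^2}{2y}\le-\frac1{2H}.
$$
Put $\lambda=1/(4H^3)$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get in this case
$$
\mathbb E[e^{\lambda y'}\mid\text{past}]\le\Big(1-\frac1{16H^4}\Big)e^{\lambda y}.
$$
If instead $y<H^3$, then $e^{\lambda y'}\le2$. So if the phase starts with $y\le2H^4$, its final value $y_T$ satisfies
$$
\mathbb Ee^{\lambda y_T}\le e^{-T/(16H^4)}e^{H/2}+32H^4\le33H^4 .
$$
Thus $y_T\le H^4$, except with probability at most $33H^4e^{-H/4}$.

*All phases.* By (6), the first phase starts with $y\le H$. Halving $\epsilon$ doubles $y$, so each successful phase supplies the starting condition for the next. The total failure probability is at most $33h^2H^4e^{-H/4}$, which is negligible. The last phase ends with $|z|\le H^42^{-h^2}$. This is negligible because $h^2\ge(\log n)^{4/3}$. ∎

### A.7 Proof of Lemma 6 (arbitrary covariates)

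The claims hold for complete randomization, so let $n\ge n_0$. The signs sum to zero on each list and on the middle, and the final fair sign makes them centered. By Lemma 3, we also have $\langle\nu,1\rangle=0$.

There are at least $n/32$ possible values of $n_1$, and at most $G/2$ of them put a given unit in the zone. By the Cauchy–Schwarz inequality, for any $y\in\mathbb R^n$ determined by $X$,
$$
\mathbb E\Big[\Big(2\sum_{a\in\text{zone}}|y_a|\Big)^2\,\Big|\,X\Big]\le\frac{64G^2}n\|y\|_2^2 . \tag{8}
$$
Since $|\nu(a)|\le2$ and $256G^2\le n$, the conditional $L^2$ norm of $\nu^Ty$ is at most $\|y\|_2/2$. Lemma 1 and Schur's test give $\sum_i(\psi_i^Ty)^2\le(9/4)^2\|y\|_2^2$. By Lemma 3, the conditional $L^2$ norm of $\sum_iu_i\psi_i^Ty$ is then at most $\frac92\|y\|_2$. Adding the two bounds gives $\operatorname{Cov}(Z\mid X)\preceq25I$.

Each stencil takes $O(km_kq^3)=O(\log^9n)$ operations to compute and use. Algorithm 2 takes $n^{o(1)}$ operations. ∎

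### A.8 Proof of Lemma 7 (two barriers)

(a) Split the support into two disjoint nonempty compact sets, of probabilities $\pi$ and $1-\pi$. Take a smooth $f$ equal to 1 on the first and 0 on the second. Then $|\langle Z,f\rangle|\ge1$ whenever the first set holds an odd number of units. This has probability $(1-(1-2\pi)^n)/2\ge2\pi(1-\pi)$.

(b) The sum $S=\sum_{a<n}Z_af(X_a)$ is independent of $X_n$. Hence $\mathbb E\langle Z,f\rangle^2\ge\mathbb E(|S|-|f(X_n)|)^2\ge\operatorname{Var}(|f(X_n)|)$. ∎

### A.9 Proof of Theorem 1 (bound for each function)

Fix an integer $l_1\ge\max\{l_0,r,(\gamma+1)/\beta\}$. Since $\mathcal E_n(f)\le n\|f\|_{L^2(P)}^2$, we may take $n$ large, and in particular $k\ge l_1$. Write $K$ for the supremum in the theorem. By (1) and Lemma 3,
$$
n\,\mathcal E_n(f)\le8\,\mathbb E\sum_i\langle\psi_i,f\rangle^2+2\,\mathbb E\langle\nu,f\rangle^2 . \tag{9}
$$

*The failure event.* Let $\mathcal F$ be the event that $\mathcal R$ or the conclusion of Lemma 5 fails. Both $\sum_i\langle\psi_i,f\rangle^2$ and $\langle\nu,f\rangle^2$ are always at most $Cn\sum_af(X_a)^2$. By Hölder's inequality, $\mathcal F$ contributes at most
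$$
Cn^2\,\mathbb P(\mathcal F)^{1-2/\kappa}\|f\|_{L^\kappa(P)}^2
$$
to (9). The factor in front of the norm is negligible. We now work on $\mathcal F^c$.

*Localization.* Let $p_Q$ be the minimizing polynomial for $Q$ in the definition of $\omega_r$. Define the nonrandom function $F_\delta\ge0$ by
$$
F_\delta(x)^2=\sum_{Q\in\Pi(\delta)}\mathbf 1\{x\in Q^*\}\,(f(x)-p_Q(x))^2 .
$$
Then $\int F_\delta^2\,dP=\omega_r(f,\delta)^2$. Suppose that the support of a vector $v$ has a span of measure at most $\delta/\Lambda^2$. With $Q$ the cube from Lemma 8(d),
$$
|\langle v,f\rangle|\le|\langle v,p_Q\rangle|+\sum_a|v(a)|F_\delta(X_a). \tag{10}
$$

*The stencils.* For each ordinary $i$, let $L_i$ be the least $L\in[l_1,k]$ such that $i$ is $l$-regular for all $L\le l\le k$. It exists on $\mathcal R$. Write
$$
\psi_i=\psi_{i,L_i}-\sum_{l=L_i+1}^kc_{i,l}.
$$
Apply Lemma 2 with $j=0$ at level $L_i$, and with $j=l-1$ at each later level. It shows that every term on the right annihilates $\mathcal P_r$, and that $\|c_{i,l}\|_\infty\le m_l^{-\gamma-2}$ for $l>L_i$. It also shows that (10) applies to the term of level $l$, with $\delta_l=32\Lambda^2m_l/n$.

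The $\ell_1$ norms of the terms sum to at most 3. So the Cauchy–Schwarz inequality gives
$$
\langle\psi_i,f\rangle^2\le3\sum_a|\psi_{i,L_i}(a)|F_{\delta_{L_i}}(X_a)^2+3\sum_{l>L_i}\sum_a|c_{i,l}(a)|F_{\delta_l}(X_a)^2 . \tag{11}
$$
For $l>l_1$, let $\mathcal B_{a,l}$ be the event that some bin of level $l-1$ within distance $64m_l/n$ of $U_a$ is irregular. Let $\mathcal B_{a,l_1}$ be the sure event. Suppose that $L_i=l>l_1$ and $\psi_{i,l}(a)\ne0$. Then $i$ is not $(l-1)$-regular and $|U_a-U_i|\le32m_l/n$, so $\mathcal B_{a,l}$ occurs.

Sum (11) over $i$. Use Lemma 1, and the fact that a unit lies in at most $m_l$ of the windows $W_{i,l}$. This yields
$$
\sum_i\langle\psi_i,f\rangle^2\le C\sum_{l=l_1}^k\sum_{a=1}^n\big(\mathbf 1_{\mathcal B_{a,l}}+m_l^{-\gamma-1}\big)F_{\delta_l}(X_a)^2 .
$$
The right side does not depend on the ordering, so we may use the original labels $a$. For $l>l_1$, a union bound over bins gives
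$$
\mathbb P(\mathcal B_{a,l}\mid X_a)\le Cm_l\exp(-cm_l^{1/4})\le Cm_l^{-\gamma-1}.
$$
The last bound also holds for the fixed level $l_1$, after enlarging $C$. Since $\omega_r(f,\delta_l)^2\le Cm_l^\gamma K$, we obtain
$$
\mathbb E\Big[\mathbf 1_{\mathcal F^c}\sum_i\langle\psi_i,f\rangle^2\Big]\le Cn\sum_{l=l_1}^km_l^{-\gamma-1}\omega_r(f,\delta_l)^2\le CnK .
$$

*The remainder.* On $\mathcal R$, (3) shows that the span of the zone has measure at most $32G/n$. Apply (10) to $\nu$, with $\delta=32\Lambda^2G/n$. By (8), the expected square of the second term in (10) is at most
$$
64G^2\omega_r(f,\delta)^2\le CG^{\gamma+2}K\le CnK,
$$
because $G=n^{o(1)}$.

For the first term, note that $R\subseteq Q^*$ by Lemma 8(d), and that $P(Q)\ge1/n$. Lemma 9(a,b) and doubling give
$$
\|p_Q\|_R^2\le C\|p_Q\|_Q^2\le\frac C{P(Q)}\int_{Q^*}p_Q^2\,dP\le Cn\|f\|_{L^2(P)}^2 .
$$
The last step uses that $p_Q$ is an orthogonal projection of $f$. Now $\langle\nu,1\rangle=0$ and $r\le k$. So Lemmas 9(c) and 5 give
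$$
|\langle\nu,p_Q\rangle|\le C\sqrt n\,H^42^{-h^2}\|f\|_{L^2(P)},
$$
a negligible multiple of $\|f\|_{L^\kappa(P)}$. Substituting these bounds in (9) proves the theorem. ∎

### A.10 Proofs of Theorems 2 and 3 (minimax rates)

In the first generation with at least $n$ cubes, some cube has probability at most $1/n$. Hence $\rho_n\ge n^{-1/d}/2$ for every doubling $P$. In Theorem 2, $P$ is doubling with $\Lambda=2^dc_1/c_0$, and also $\rho_n\le(c_0n)^{-1/d}$.

*Two properties of $\Pi(M/n)$, for $M\ge1$.* First, each of its cubes has
$$
\ell(Q)\le8M^{1/d}\rho_n. \tag{12}
$$
Indeed, $I_Q$ splits into $\lceil M\rceil$ intervals of measure at most $1/n$. By Lemma 8(a,b), each has length at most $(4\rho_n)^d$.

Second, the sets $Q^*$ have bounded overlap. This is trivial if $\delta=M/n\ge1$. Otherwise, let $x\in Q^*$. The cube that contains $x$ in the generation of $Q$ has probability between $\delta/\Lambda^2$ and $\Lambda\delta$. The probability of the cube containing $x$ is multiplied by at most $1-1/\Lambda$ in each generation. So only boundedly many generations are possible, and each contributes at most $3^d$ cubes $Q$.

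*Upper bounds.* Let $r=\lceil s\rceil-1$, and let $|f|_{s,Q^*}$ be the $H^s$ seminorm on the box $Q^*$. For noninteger $s$ this is the Slobodeckij seminorm. The Bramble–Hilbert lemma, including its fractional form (Dupont and Scott, 1980), together with Sobolev embedding and scaling, gives
$$
\min_{p\in\mathcal P_r}\|f-p\|_{L^2(Q^*)}\le C\ell(Q)^s|f|_{s,Q^*},
$$
$$
\min_{p\in\mathcal P_r}\ \sup_{Q^*}|f-p|\le C\ell(Q)^{s-d/2}|f|_{s,Q^*}\quad\text{if }s>d/2 .
$$
The constants are uniform because the boxes $Q^*$ have finitely many shapes. By bounded overlap, $\sum_Q|f|_{s,Q^*}^2\le C\|f\|_{H^s}^2$.

Under the assumptions of Theorem 2, the first inequality and (12) give
$$
\omega_r(f,M/n)^2\le CM^{2s/d}n^{-2s/d}\|f\|_{H^s}^2 .
$$
Under those of Theorem 3, the second inequality, (12) and $P(Q^*)\le3^d\Lambda M/n$ give
$$
\omega_r(f,M/n)^2\le CM^{2s/d}n^{-1}\rho_n^{2s-d}\|f\|_{H^s}^2 .
$$
In both cases, Sobolev embedding gives $\|f\|_{L^\kappa(P)}\le C\|f\|_{H^s}$ for some $\kappa>2$. Apply Theorem 1 with $\gamma=2s/d$. For Theorem 3, its last term is absorbed because $n^{-2s/d}\le Cn^{-1}\rho_n^{2s-d}$.

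*Lower bounds.* Let $Q$ be a dyadic cube of side $\rho_n$ with $P(Q)\le1/n$. Its parent has probability greater than $1/n$, so $P(Q)>1/(\Lambda n)$. Let $Q'$ be a grandchild of $Q$ that does not touch its boundary. Rescale a fixed smooth bump to get a function $\varphi$ that is supported inside $Q$ and equals 1 on $Q'$. Then $\|\varphi\|_{H^s}^2\le C\rho_n^{d-2s}$.

The event that $Q$ contains exactly one unit, and that this unit lies in $Q'$, has probability
$$
nP(Q')(1-P(Q))^{n-1}\ge\Lambda^{-3}/e .
$$
On this event, $|\langle Z,\varphi\rangle|=1$ for every choice of signs. Normalizing $\varphi$ gives $V_n(s,P)\ge c\,n^{-1}\rho_n^{2s-d}$. This is the lower bound in Theorem 3. It also gives the lower bound in Theorem 2, where $\rho_n\asymp n^{-1/d}$. ∎

## References

Bai, Y., Romano, J. P., and Shaikh, A. M. (2022). Inference in experiments with matched pairs. *Journal of the American Statistical Association*, 117.

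Bansal, N., Dadush, D., Garg, S., and Lovett, S. (2018). The Gram–Schmidt walk: a cure for the Banaszczyk blues. *Symposium on Theory of Computing*.

Beck, J. and Fiala, T. (1981). "Integer-making" theorems. *Discrete Applied Mathematics*, 3.

Carrell, A. M., Gong, A., Shetty, A., Dwivedi, R., and Mackey, L. (2025). Low-rank thinning. *International Conference on Machine Learning*.

Cytrynbaum, M. (2026). The limits of experimental design: covariate balance beyond low dimension. arXiv:2608.18057.

Daubechies, I. and DeVore, R. (2003). Approximating a bandlimited function using very coarsely quantized data: a family of stable sigma-delta modulators of arbitrary order. *Annals of Mathematics*, 158.

Deville, J.-C. and Tillé, Y. (2004). Efficient balanced sampling: the cube method. *Biometrika*, 91.

Dupont, T. and Scott, R. (1980). Polynomial approximation of functions in Sobolev spaces. *Mathematics of Computation*, 34.

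Dwivedi, R. and Mackey, L. (2024). Kernel thinning. *Journal of Machine Learning Research*, 25.

Greevy, R., Lu, B., Silber, J. H., and Rosenbaum, P. (2004). Optimal multivariate matching before randomization. *Biostatistics*, 5.

Güntürk, C. S. (2003). One-bit sigma-delta quantization with exponential accuracy. *Communications on Pure and Applied Mathematics*, 56.

Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica*, 66.

Hajek, B. (1982). Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 14.

Harshaw, C., Sävje, F., Spielman, D. A., and Zhang, P. (2024). Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *Journal of the American Statistical Association*, 119.

He, Z. and Owen, A. B. (2016). Extensible grids: uniform sampling on a space filling curve. *Journal of the Royal Statistical Society, Series B*, 78.

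Kallus, N. (2018). Optimal a priori balance in the design of controlled experiments. *Journal of the Royal Statistical Society, Series B*, 80.

Karmarkar, N. and Karp, R. M. (1982). The differencing method of set partitioning. Technical report, University of California, Berkeley.

Krieger, A. M., Azriel, D., and Kapelner, A. (2019). Nearly random designs with greatly improved balance. *Biometrika*, 106.

Madow, W. G. (1949). On the theory of systematic sampling, II. *Annals of Mathematical Statistics*, 20.

Stevens, D. L. and Olsen, A. R. (2004). Spatially balanced sampling of natural resources. *Journal of the American Statistical Association*, 99.

Turner, P., Meka, R., and Rigollet, P. (2020). Balancing Gaussian vectors in high dimension. *Conference on Learning Theory*.

Wang, Y.-X., Smola, A., and Tibshirani, R. J. (2014). The falling factorial basis and its statistical applications. *International Conference on Machine Learning*.
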